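# Optimal Quantitative Robustness of Locally Learned Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds on the influence function of global and localized support vector machines grow as the regularization vanishes, which suggests a trade-off between robustness and consistency. We determine this trade-off over all learning methods, up to constant factors, for every bounded class of real-valued predictors. Robustness is measured by the largest influence of any contamination on a prediction, averaged over the point of prediction. Let $\mathrm{Rad}(m)$ be the unnormalized Rademacher complexity of the class on $m$ points. For every convex Lipschitz loss, an excess risk of order $\mathrm{Rad}(m)/m$ can be combined with an influence of order $\mathrm{Rad}(m)$. For the hinge loss and the usual robust regression losses no method does better, and the minimax excess risk under a contamination of size $1/m$ aimed at the test point is of order $\mathrm{Rad}(m)/m$. No logarithmic factor is lost. The optimal method is local, needs no assumption on the distribution, and adapts to its support.

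## 1 Introduction

This paper asks how much robustness a learning method has to give up in order to reach a prescribed accuracy. A support vector machine (SVM) with a bounded kernel, a smooth Lipschitz loss and regularization parameter $\lambda$ has an influence function of order at most $1/\lambda$ at every distribution (Christmann, Van Messem, & Steinwart, 2009). Dumpert (2019) carried this over to localized SVMs, which are composed of SVMs learned on given regions of the input space. See also Dumpert and Christmann (2018) and Köhler and Christmann (2022). Since consistency requires $\lambda\to0$, Dumpert points to a trade-off between the two properties, as Hable and Christmann (2011) do for qualitative robustness. These results concern one family of methods. They do not tell whether another method does better, what it costs to learn the regions from the data, or what happens outside Hilbert spaces.

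We answer these questions with one theorem. For every bounded class of predictors, the smallest influence compatible with a given excess risk is, up to constants, the Legendre transform of the Rademacher complexity. Influence is measured at each point of prediction against the contamination that is worst for that point, and is then averaged over the inputs. In particular, the SVM relation "influence $\times$ excess risk $\le$ constant" can be achieved exactly for the classes whose Rademacher averages are $O(m^{-1/2})$. The theorem also covers finite contamination. A fraction $\varepsilon$ of corrupted data, chosen with knowledge of the test point, costs as much as the Rademacher bound for $1/\varepsilon$ clean observations.

The closest earlier results come from learning theory. For general classes, subsampling (Shalev-Shwartz, Shamir, Srebro, & Sridharan, 2010) gives an influence of order $m$ where we obtain $\mathrm{Rad}(m)$, which is often of order $\sqrt m$. For binary classes of VC dimension $d$, Dagan and Feldman (2020) obtain excess risk $\alpha$ with influence $O(d\log(1/\alpha)/\alpha)$, even uniformly in the point of prediction. Contamination aimed at a test point was studied for binary classes by Hanneke, Karbasi, Mahmoody, Mehalel, and Moran (2022), who settled the noise-free case. Chornomaz, Koren, Moran, and Waknine (2025) found the rate $\sqrt{d\varepsilon}$ for noisy labels, up to logarithms. Chakraborty, Luo, and Barber (2026) study trade-offs between stability and accuracy in specific estimation problems. The upper bounds of Dagan and Feldman and of Chornomaz et al. rest on finite covers of the class. Our proof uses no covers, which allows it to be sharp for every class.

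Section 2.1 fixes the setting, and Section 2.2 defines the local method. Section 3 contains the results, their proofs, and examples. Section 4 is a summary.

## 2 Prerequisites

### 2.1 Risks and Rademacher complexities

Let $\mathcal X$ be a separable metric space and let $\mathcal Y\subset\mathbb R$ be closed. The loss $L:\mathcal Y\times\mathbb R\to[0,\infty[$ is measurable, and it is convex and Lipschitz continuous in its last argument. After scaling, **we assume $|L|_1\le1$ throughout** for its Lipschitz constant. To avoid moment conditions we use the shifted loss $L^*(y,t):=L(y,t)-L(y,0)$ and the risk $\mathcal R_P(f):=\int L^*(y,f(x))\,dP(x,y)$. The marginal of $P$ on $\mathcal X$ is $P^{\mathcal X}$, and $d_{TV}(P,Q):=\sup_A|P(A)-Q(A)|$. For a nonempty measurable $U\subset\mathcal X$, let $\mathcal M(U)$ be the set of distributions with $P^{\mathcal X}(U)=1$.

Let $\mathcal F$ be a nonempty class of measurable functions $\mathcal X\to[-1,1]$. For reasons of measurability we take $\mathcal F$ to be countable. Adding pointwise limits of sequences changes none of the quantities below, so balls in separable reproducing kernel Hilbert spaces (RKHSs) and classes of Lipschitz functions are included. A *statistical operator* $S$ assigns a bounded measurable function $S(P)$ to every distribution $P$. Like a localized SVM, $S(P)$ need not belong to the class from which it is built. Its excess risk is
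$$\mathcal E(S,P):=\mathcal R_P(S(P))-\inf_{f\in\mathcal F}\mathcal R_P(f).$$

With independent uniform signs $\sigma_i$, and with $X_1,\dots,X_m$ i.i.d. according to $P^{\mathcal X}$, define
$$\mathrm{Rad}(m,U):=\sup_{u_1,\dots,u_m\in U}\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\sigma_if(u_i),\qquad \mathrm{Rad}(m,P):=\mathbb E\,\mathrm{Rad}(m,\{X_1,\dots,X_m\}).$$
The $u_i$ may repeat, and $\mathrm{Rad}(0,U)=\mathrm{Rad}(m,\emptyset)=0$. Note that $\mathrm{Rad}(m,P)\le\mathrm{Rad}(m,U)$ for $P\in\mathcal M(U)$.

We use two standard facts. The contraction principle says that $\mathbb E\sup_{t\in K}\sum_i\sigma_i\varphi_i(t_i)\le\mathbb E\sup_{t\in K}\sum_i\sigma_ic_it_i$ if $K\subset\mathbb R^l$ is bounded and each $\varphi_i$ is $c_i$-Lipschitz (Ledoux & Talagrand, 1991; Meir & Zhang, 2003). Khintchine's inequality gives $\mathbb E|\sigma_1+\dots+\sigma_l|\ge\sqrt{l/2}$ (Szarek, 1976).

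**Lemma 2.1.** *(a) $\mathrm{Rad}(m,U)$ is nonnegative, and it is nondecreasing and subadditive in each argument.*

*(b) Let $u_1,\dots,u_l\in U$, and let $\varphi_i$ be $2c_i$-Lipschitz with $c_i\in\mathbb N_0$. Then, for every $m\in\mathbb N$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^l\sigma_i\varphi_i(f(u_i))\le3\Big(1+\frac1m\sum_{i=1}^lc_i^2\Big)\mathrm{Rad}(m,U).$$

*Proof.* Part (a) follows from Jensen's inequality and from splitting the sum. For (b), let $Z_1,\dots,Z_l$ be independent, where $Z_i$ is a sum of $c_i^2$ independent signs. Then $Z_i$ has the law of $\sigma_i|Z_i|$, and $2c_i\le3\,\mathbb E|Z_i|$. By contraction and Jensen's inequality, the left-hand side is at most $3\,\mathbb E\sup_f\sum_iZ_if(u_i)\le3\,\mathrm{Rad}(\sum_ic_i^2,U)$. Now apply (a). ∎

The following assumption is needed only for the lower bounds.

**(L)** There is a $\kappa>0$ such that, for every $\eta>0$, there are distributions $\nu_+,\nu_-$ on $\mathcal Y$ for which $\ell_\pm(t):=\int L^*(y,t)\,d\nu_\pm(y)$ satisfy $\ell_++\ell_-\ge0$ on $\mathbb R$ and $\ell_\pm(t)\le\mp\kappa t+\eta$ on $[-1,1]$.

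The hinge loss fulfils (L) with $\kappa=1$ and $\nu_\pm=\delta_{\pm1}$. For $\mathcal Y=\mathbb R$, every loss $\psi(y-t)$ with an even, convex, nonconstant $\psi$ fulfils it with $\kappa=|L|_1$ and $\nu_\pm=\delta_{\pm y_0}$ for large $y_0$. This covers the absolute, Huber and $\epsilon$-insensitive losses and the logistic loss for regression. For the $\tau$-pinball loss, mixtures of $\delta_1$ and $\delta_{-1}$ give $\kappa=\min\{\tau,1-\tau\}$.

### 2.2 A local approach

The method is local in the sense of Bottou and Vapnik (1992): it solves a separate problem for each point of prediction $x$. Fix $m\in\mathbb N$, put $n:=m^2$, and proceed in three steps.

**(S1) Pilot predictor.** Let $D=((x_i,y_i))_i$ be a finite sample. Give each observation two weights $s_{i,+}$ and $s_{i,-}$. All weights are independent, and each is standard exponential with probability $1/(16m)$ and zero otherwise. Put
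$$M_D(f):=\sum_i(s_{i,+}-s_{i,-})f(x_i)-\sum_is_{i,-}L^*(y_i,f(x_i)).$$
With a further independent standard exponential variable $e$, define
$$g_D(x):=\mathbb E\Big[\sup_{f\in\mathcal F}\big\{M_D(f)+e\,f(x)\big\}-\sup_{f\in\mathcal F}M_D(f)\Big].$$
If $\mathcal F$ is a ball in an RKHS, each supremum is a weighted, norm-constrained SVM problem with an additional linear term.

**(S2) Local trimming.** Let $D$ have $n$ observations, and let $D_J$ be the subsample indexed by $J\subset\{1,\dots,n\}$. For $0\le r\le6m$ put
$$a_r(D,x):=\min_{|I|\ge n-r}\ \max_{J\subset I,\ |J|\ge n-6m}g_{D_J}(x),\qquad f_D(x):=\frac1{2m}\sum_{r=2m+1}^{4m}a_r(D,x).$$
Which observations are discarded thus depends on $x$.

**(S3) Averaging.** Define $S_m(P)(x):=\int f_D(x)\,dP^n(D)$.

The functions $g_D(x)$ and $f_D(x)$ are jointly measurable and symmetric in the observations. They lie between $\inf_ff(x)$ and $\sup_ff(x)$, that is, in an interval of length $2\,\mathrm{Rad}(1,\{x\})$.

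The steps have predecessors. Exponential perturbations of a risk appear in Kalai and Vempala (2005), and predicting by the derivative of an expected maximum is analyzed by Abernethy, Lee, Sinha, and Tewari (2014). Vovk (2001) lets the test input enter the objective. Step (S2) adapts the shifted inverse mechanism of Fang, Dong, and Yi (2022) and the monotonization and averaging devices of Linder, Raskhodnikova, Smith, and Steinke (2025). It reduces the replacement of observations to their deletion. The main new ingredient is Lemma 3.3, which bounds the effect of deletions on (S1) by the Rademacher complexity.

## 3 Robustness in terms of the influence function

We use the influence function of Hampel (1968).

**Definition 3.1.** *An operator $S$ has an influence function if, for all $P$, $Q$ and $x$, the limit*
$$\mathrm{IF}(Q;S,P)(x):=\lim_{\varepsilon\searrow0}\frac{S((1-\varepsilon)P+\varepsilon Q)(x)-S(P)(x)}{\varepsilon}$$
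*exists and equals $\int\mathrm{IF}(\delta_z;S,P)(x)\,dQ(z)$. Its mean gross-error sensitivity is*
$$\Gamma(S,P):=\int\sup_{z\in\mathcal X\times\mathcal Y}|\mathrm{IF}(\delta_z;S,P)(x)|\ dP^{\mathcal X}(x).$$

Integrals of suprema are understood as outer integrals. Note that the supremum stands inside the integral, so each prediction faces its own worst contamination. The quantity $\Gamma(S,P)$ lies between the worst $L^1(P^{\mathcal X})$-norm and the worst sup-norm of the influence function.

**Theorem 3.2 (Existence and upper bound).** *There is a universal constant $C_0\ge2$ with the following property. For every class $\mathcal F$, every loss $L$ as above and every $m\in\mathbb N$, the operator $S_m$ has an influence function, and for every distribution $P$,*
$$\mathcal E(S_m,P)\le C_0\,\frac{\mathrm{Rad}(m,P)}{m},\qquad\Gamma(S_m,P)\le C_0\,\mathrm{Rad}(m,P).$$
*Moreover, there is a measurable $G_P\ge0$ with $\int G_P\,dP^{\mathcal X}\le C_0\,\mathrm{Rad}(m,P)$ such that*
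$$|S_m(Q)(x)-S_m(P)(x)|\le d_{TV}(P,Q)\,G_P(x)\tag{1}$$
*for all $x\in\mathcal X$ and all $Q$ with $d_{TV}(P,Q)\le1/m$.*

Inequality (1) is a pointwise bound on the maxbias. The operator depends only on $\mathcal F$, $L$ and $m$, whereas the bounds involve the class only on a sample from $P$.

The proof needs three lemmas. The letter $C$ denotes universal constants. For the first two lemmas, fix $N:=n+1$ points $(x_i,y_i)$. Let $K\subset[-1,1]^N$ be the closure of $\{(f(x_1),\dots,f(x_N)):f\in\mathcal F\}$, and let $\mathcal J:=\{1,\dots,N\}\times\{+,-\}$. For $t\in K$ and $s\in\mathbb R^{\mathcal J}$ put
$$h_{i,+}(t):=t_i,\qquad h_{i,-}(t):=-t_i-L^*(y_i,t_i),\qquad V(s):=\max_{t\in K}\sum_{j\in\mathcal J}s_jh_j(t).$$
Each $h_j$ is a 2-Lipschitz function of one coordinate. Let $\hat t=\hat t(s)$ be the lexicographically smallest maximizer. Then $h_j(\hat t)$ is a subgradient of the convex Lipschitz function $s_j\mapsto V(s)$. Integration by parts therefore gives, for a standard exponential $e$ and any fixed values of the other weights,
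$$\mathbb E\big[V|_{s_j=e}-V|_{s_j=0}\big]=\mathbb E\big[h_j(\hat t\,|_{s_j=e})\big].\tag{2}$$

We generate the weights of (S1) in two stages. Let $A\subset\mathcal J$ contain each index independently with probability $p:=1/(8m)$. Put $s_j:=\mathbf 1_{\{j\in A\}}\xi_je_j$, with independent fair coins $\xi_j\in\{0,1\}$ and standard exponential $e_j$. Note that $m/8\le pN\le m/4$.

For $T\subset\mathcal J\setminus\{(i,+)\}$, let $v_i(T)$ be the expectation of (2) for $j=(i,+)$, when the weights in $T$ are set to zero and the remaining ones are random. Further, let $A^*\subset\mathcal J$ contain each index independently with probability $8p$, and put
$$R(A):=\mathrm{Rad}\big(m,\{x_i:(i,+)\in A\text{ or }(i,-)\in A\}\big),\qquad\rho:=\mathbb E R(A^*)+\frac1N\sum_{i=1}^N\mathrm{Rad}(m,\{x_i\}).$$
Then $\mathbb ER(A)\le\rho$. For $j\notin T$ and $|T|\le13m$ we also have
$$\mathbb E\big[\mathbf 1_{\{j\in A\}}\,8^{|T\cap A|}\,R(A)\big]\le Cp\,\big(\mathbb ER(A^*)+R(\{j\})\big).\tag{3}$$
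Indeed, the factor in front of $R(A)$ has mean $p(1+7p)^{|T|}\le p\exp(12)$. After normalization it is the density of a product law under which $j\in A$ and every other index is included with probability at most $8p$. So (3) follows from Lemma 2.1(a).

**Lemma 3.3 (Deletions).** *Let $\Delta_i:=\max|v_i(\emptyset)-v_i(T)|$, where the maximum is over all $T\subset\mathcal J\setminus\{(i,+)\}$ with $|T|\le13m$. Then $N^{-1}\sum_i\Delta_i\le C\rho/m$.*

*Proof.* Let $T_i$ attain the maximum, and put $\sigma_i:=2\xi_{i,+}-1$. If $(i,+)\in A$, define
$$v_i^A(T):=2\,\mathbb E[\sigma_iV\mid A,\ \xi_j=0\text{ for all }j\in T\cap A].$$
Then $v_i(T)=\mathbb E[v_i^A(T)\mid(i,+)\in A]$, and hence
$$p\sum_{i=1}^N\Delta_i\le\mathbb E\sum_{i:(i,+)\in A}|v_i^A(\emptyset)-v_i^A(T_i)|.\tag{4}$$
In the next two steps $A$ is fixed, and sums over $i$ run over $(i,+)\in A$.

*Step 1: moving the effect to the deleted observations.* Enumerate $T_i\cap A=\{j_1,\dots,j_{\tau_i}\}$, and let $E_l$ be the event $\xi_{j_1}=\dots=\xi_{j_l}=0$, with $E_0$ the sure event. Given $E_{l-1}$, the events $E_l$ and $E_{l-1}\setminus E_l$ are equally likely. Since $j_l\ne(i,+)$, identity (2) for the index $j_l$ yields
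$$2\,\mathbb E[\sigma_iV\mid E_{l-1}]-2\,\mathbb E[\sigma_iV\mid E_l]=\mathbb E[\sigma_iV\mid E_{l-1}\setminus E_l]-\mathbb E[\sigma_iV\mid E_l]=\mathbb E[\sigma_ih_{j_l}(\hat t)\mid E_{l-1}\setminus E_l].$$
The events $E_{l-1}\setminus E_l$ are disjoint and have probability $2^{-l}$. Define the random function $\varphi_i:=2^lh_{j_l}$ on $E_{l-1}\setminus E_l$, and $\varphi_i:=0$ on $E_{\tau_i}$. Summing over $l$ gives
$$v_i^A(\emptyset)-v_i^A(T_i)=\mathbb E[\sigma_i\varphi_i(\hat t)].\tag{5}$$
The same maximizer $\hat t$ appears for all $i$, although the sets $T_i$ differ. The function $\varphi_i$ is determined by the coins with indices in $T_i\cap A$.

*Step 2: decoupling.* The sign $\sigma_i$ may be one of the coins that determine some other $\varphi_{i'}$. We remove this dependence by random selection, as in Bourgain and Tzafriri (1987). Let $W$ be a uniformly distributed subset of $A$, independent of all coins and exponential variables, and put
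$$\chi_i:=2^{\tau_i+1}\,\mathbf 1\{(i,+)\in W,\ T_i\cap W=\emptyset\}.$$
Then $\mathbb E\chi_i=1$. Let $\omega_i$ be the sign of the number (5). We obtain
$$\sum_i|v_i^A(\emptyset)-v_i^A(T_i)|=\mathbb E\sum_i\sigma_i\omega_i\chi_i\varphi_i(\hat t)\le\mathbb E\sup_{t\in K}\sum_i\sigma_i\omega_i\chi_i\varphi_i(t).$$
Condition on $W$ and on the coins outside $W$. For the indices with $\chi_i\neq0$, the functions $\varphi_i$ are now fixed, and the $\sigma_i$ are independent uniform signs. Each of these functions depends on the value of $f$ at one of the points occurring in $R(A)$. So Lemma 2.1(b) applies with $c_i=\chi_i2^{\tau_i}$. As $\mathbb Ec_i^2=2\cdot8^{\tau_i}$, the last expression is at most
$$3\Big(1+\frac2m\sum_{i:(i,+)\in A}8^{|T_i\cap A|}\Big)R(A).$$

By (3), the expectation of this bound over $A$ is at most $3(1+CpN/m)\rho\le C\rho$. Insert this into (4) and divide by $pN\ge m/8$. ∎

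**Lemma 3.4 (Risk).** *It holds that*
$$\frac1N\sum_{i=1}^NL^*(y_i,v_i(\emptyset))\le\inf_{f\in\mathcal F}\frac1N\sum_{i=1}^NL^*(y_i,f(x_i))+\frac{C\rho}m.$$

*Proof.* Put $\beta_i:=\mathbf 1\{s_{i,+}>0\}$ and $q:=p/2=\mathbb E\beta_i=\mathbb Es_j$. Write $\Lambda(t):=\sum_iL^*(y_i,t_i)$, so that $\sum_jh_j=-\Lambda$. By (2), $v_i(\emptyset)=\mathbb E[\hat t_i\mid\beta_i=1]$. Convexity of the loss gives
$$q\sum_iL^*(y_i,v_i(\emptyset))\le\mathbb E\sum_i\beta_iL^*(y_i,\hat t_i)=-\mathbb EV+\mathbb E\sum_j(s_j-q)h_j(\hat t)+\mathbb E\sum_i(\beta_i-q)L^*(y_i,\hat t_i).$$
By Jensen's inequality, $-\mathbb EV\le q\min_K\Lambda$. In each of the other two terms, take the supremum over $t\in K$, symmetrize, and apply Lemma 2.1(b) conditionally on the weights. Each term is then at most
$$6\,\mathbb E\Big[\Big(1+\frac1m\sum_{j\in A}\lceil e_j\rceil^2\Big)R(A)\Big].$$
This is at most $C\rho$, by $\mathbb E\lceil e_j\rceil^2\le5$ and (3) with $T=\emptyset$. Divide by $qN\ge m/16$. ∎

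For a sample $D$ of size $n$, let $w(D,x)$ be the difference between the largest and the smallest of the numbers $g_{D_J}(x)$ with $|J|\ge n-6m$.

**Lemma 3.5 (Replacements).** *Let $D'$ and $D''$ differ from each other in one position, and let each differ from $D$ in at most $2m$ positions. Then $|f_{D'}(x)-f_{D''}(x)|\le w(D,x)/(2m)$.*

*Proof.* We suppress $x$. If two samples $D_1,D_2$ differ in at most $l$ positions and $r+l\le6m$, then
$$a_{r+l}(D_2)\le a_r(D_1).\tag{6}$$
To see this, remove the differing positions from a minimizing set $I$ for $a_r(D_1)$. The remaining set has at least $n-r-l$ elements, the two samples agree on it, and the inner maximum does not increase.

Now (6) with $l=1$ gives $a_r(D'')\le a_{r-1}(D')$. We sum over $r$ and then use (6) twice with $l=2m$:
$$2m\,(f_{D''}-f_{D'})\le a_{2m}(D')-a_{4m}(D')\le a_0(D)-a_{6m}(D)\le w(D).$$
Exchanging $D'$ and $D''$ completes the proof. ∎

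*Proof of Theorem 3.2.* Let the $N$ points be i.i.d. according to $P$, and let $D$ consist of the first $n$ of them. The observations selected by $A^*$ can be split into $\lceil|A^*|/m\rceil$ groups of size at most $m$, and $\mathbb E|A^*|=2N/m\le4m$. Lemma 2.1(a) therefore gives $\mathbb E\rho\le6\,\mathrm{Rad}(m,P)$.

If $|J|\ge n-6m$, then $g_{D_J}(x_N)=v_N(T)$, where $T$ consists of $(N,-)$ and of both indices of each omitted observation. Here $|T|\le1+12m\le13m$. Consequently,
$$w(D,x_N)\le2\Delta_N\qquad\text{and}\qquad|f_D(x_N)-v_N(\emptyset)|\le\Delta_N.$$
By exchangeability, the expectations of $\Delta_i$ and of $L^*(y_i,v_i(\emptyset))$ do not depend on $i$. Lemmas 3.3 and 3.4 thus yield
$$\mathbb E\,w(D,x_N)\le C\,\frac{\mathrm{Rad}(m,P)}m,\qquad\mathbb E\,L^*(y_N,f_D(x_N))\le\inf_{f\in\mathcal F}\mathcal R_P(f)+C\,\frac{\mathrm{Rad}(m,P)}m.\tag{7}$$
The bound on $\mathcal E(S_m,P)$ follows by convexity of the loss.

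Next let $\delta:=d_{TV}(P,Q)\le1/m$, and write
$$S_m(Q)(x)-S_m(P)(x)=\sum_{i=1}^n\int f_{D'}(x)\ d\big(Q^{i-1}\otimes(Q-P)\otimes P^{n-i}\big)(D').$$
The modulus of the $i$-th term is at most $\delta$ times the expected oscillation of $f_{D'}(x)$ in the $i$-th observation. Couple the other observations with those of a sample $D\sim P^n$ so that the number $Z$ of mismatches is binomial with parameters $i-1$ and $\delta$. If $Z<2m$, Lemma 3.5 bounds the oscillation by $w(D,x)/(2m)$. Otherwise it is at most $2\,\mathrm{Rad}(1,\{x\})$. Since $n\delta\le m$,
$$n\Pr(Z\ge2m)\le m^24^{-m}\,\mathbb E2^Z\le m^24^{-m}\exp(m)\le5.$$
Hence (1) holds with
$$G_P(x):=\frac m2\int w(D,x)\,dP^n(D)+10\,\mathrm{Rad}(1,\{x\}),$$
and (7) gives $\int G_P\,dP^{\mathcal X}\le C\,\mathrm{Rad}(m,P)$.

Finally, $S_m((1-\varepsilon)P+\varepsilon Q)$ is a polynomial in $\varepsilon$ whose coefficients are bounded functions. So the influence function exists, even as a limit in sup-norm. It equals $n\int f_D\,d((Q-P)\otimes P^{n-1})(D)$, which has the form required in Definition 3.1. By (1), its modulus at $x$ is at most $G_P(x)$. This proves the bound on $\Gamma(S_m,P)$. ∎

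The converse is an infinitesimal form of the principle that a stable method cannot fit noise (Bousquet & Elisseeff, 2002).

**Theorem 3.6 (Lower bound).** *Let (L) hold, and let $S$ be any operator with an influence function. If $\mathcal E(S,P)\le\alpha$ and $\Gamma(S,P)\le\Gamma<\infty$ for all $P\in\mathcal M(U)$, then*
$$\Gamma+2m\alpha\ge\kappa\,\mathrm{Rad}(m,U)\qquad\text{for all }m\in\mathbb N.$$

*Proof.* Fix $u_1,\dots,u_m\in U$ and $\eta>0$, and take $\nu_\pm$ from (L). For $\theta\in[-1,1]^m$ put
$$P_\theta:=\frac1m\sum_{i=1}^m\delta_{u_i}\otimes\Big(\frac{1+\theta_i}2\,\nu_++\frac{1-\theta_i}2\,\nu_-\Big),\qquad t_i(\theta):=S(P_\theta)(u_i).$$
Let $\gamma_i(\theta):=\sup_z|\mathrm{IF}(\delta_z;S,P_\theta)(u_i)|$, so that $m^{-1}\sum_i\gamma_i(\theta)\le\Gamma$.

In the open cube, moving $\theta_l$ slightly in either direction amounts to mixing $P_\theta$ with another member of the family. The influence function has mean zero under $P_\theta$, so Definition 3.1 gives
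$$\partial_lt_i(\theta)=\frac1{2m}\int\mathrm{IF}(\delta_{(u_l,y)};S,P_\theta)(u_i)\ d(\nu_+-\nu_-)(y).$$
Thus $|\partial_lt_i|\le\gamma_i/m\le\Gamma$, and $t_i$ is Lipschitz continuous on the open cube.

Let $\theta$ be uniformly distributed. The function $\psi:=(\ell_+-\ell_-)/2$ is 1-Lipschitz. From $\ell_++\ell_-\ge0$ and integration by parts we get
$$\mathbb E\,\mathcal R_{P_\theta}(S(P_\theta))\ge\frac1m\sum_i\mathbb E\big[\theta_i\psi(t_i)\big]=\frac1m\sum_i\mathbb E\Big[\frac{1-\theta_i^2}2\,\partial_i(\psi\circ t_i)\Big]\ge-\frac\Gamma{2m}.$$
On the other hand, (L), Jensen's inequality and $\mathbb E|\theta_i|=1/2$ give
$$\mathbb E\inf_f\mathcal R_{P_\theta}(f)\le\eta-\frac\kappa m\,\mathbb E\sup_f\sum_i\theta_if(u_i)\le\eta-\frac\kappa{2m}\,\mathbb E\sup_f\sum_i\sigma_if(u_i).$$
The difference of the two left-hand sides is at most $\alpha$. Let $\eta\to0$ and take the supremum over the $u_i$. ∎

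Together the two theorems determine the trade-off. Let $\Gamma^*(\alpha)$ be the infimum of $\sup_{P\in\mathcal M(U)}\Gamma(S,P)$ over all operators that have an influence function and excess risk at most $\alpha$ on $\mathcal M(U)$, with $\inf\emptyset=\infty$. Put $\mathrm{Rad}^*(t):=\sup_{m\in\mathbb N_0}(\mathrm{Rad}(m,U)-tm)$.

**Corollary 3.7 (Trade-off).** *If (L) holds, then for all $\alpha>0$,*
$$\kappa\,\mathrm{Rad}^*\Big(\frac{2\alpha}\kappa\Big)\le\Gamma^*(\alpha)\le4C_0\,\mathrm{Rad}^*\Big(\frac\alpha{2C_0}\Big).$$
*In particular, $\sup_{\alpha>0}\alpha\,\Gamma^*(\alpha)$ lies between $\kappa^2/8$ times and $2C_0^2$ times $\sup_{m\in\mathbb N}\mathrm{Rad}(m,U)^2/m$.*

*Proof.* The lower bound is Theorem 3.6. For the upper bound, take the smallest $m\in\mathbb N$ with $C_0\mathrm{Rad}(m,U)\le\alpha m$. If there is none, the right-hand side is infinite. If $m=1$, a constant operator with value in $\mathcal F$ has sensitivity zero and excess risk at most $2\,\mathrm{Rad}(1,U)\le\alpha$. If $m\ge2$, then $S_m$ has excess risk at most $\alpha$. By Lemma 2.1(a) and the minimality of $m$, its sensitivity is at most
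$$2C_0\,\mathrm{Rad}(m-1,U)\le4C_0\Big(\mathrm{Rad}(m-1,U)-\frac{\alpha(m-1)}{2C_0}\Big).$$
The last assertion follows from $\sup_{t>0}t\,\mathrm{Rad}^*(t)=\sup_m\mathrm{Rad}(m,U)^2/(4m)$. ∎

We now pass from infinitesimal to finite contamination. The counterpart of the maxbias in terms of risk is
$$\mathcal E_\varepsilon(S,P):=\int\sup_{Q:\,d_{TV}(P,Q)\le\varepsilon}L^*(y,S(Q)(x))\ dP(x,y)-\inf_{f\in\mathcal F}\mathcal R_P(f).$$
The contamination may alter inputs and outputs, and it may depend on the test pair $(x,y)$.

**Theorem 3.8 (Finite contamination).** *(a) Let (L) hold, let $0<\varepsilon\le1$, and put $m:=\lfloor1/\varepsilon\rfloor$. With the infimum taken over all statistical operators,*
$$\kappa\,\frac{\mathrm{Rad}(m,U)}m\le\inf_S\sup_{P\in\mathcal M(U)}\mathcal E_\varepsilon(S,P)\le2C_0\,\frac{\mathrm{Rad}(m,U)}m.$$
*The operator $S_m$ attains the upper bound for all $U$ simultaneously, and (L) is not needed for this.*

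*(b) Draw $n_0$ observations and a test pair $(X,Y)$ independently from $P$. Replace at most $\varepsilon n_0$ observations, in any measurable way depending on the sample and on $(X,Y)$, and let $Q$ be the resulting empirical measure. For every $m\in\mathbb N$ with $\varepsilon+1/n_0\le1/m$,*
$$\mathbb E\,L^*(Y,S_m(Q)(X))\le\inf_{f\in\mathcal F}\mathcal R_P(f)+2C_0\,\frac{\mathrm{Rad}(m,P)}m.$$

*Proof.* (a) By (1), $\mathcal E_\varepsilon(S_m,P)\le\mathcal E(S_m,P)+m^{-1}\int G_P\,dP^{\mathcal X}$, which gives the upper bound. For the lower bound, take $P_\sigma$ from the proof of Theorem 3.6, with random signs $\sigma$. The mixture
$$Q_i:=\frac m{m+1}\,P_\sigma+\frac1{m+1}\,\delta_{u_i}\otimes\nu_{-\sigma_i}$$
is within distance $\varepsilon$ of $P_\sigma$ and does not depend on $\sigma_i$. Hence $\mathbb E\,\ell_{\sigma_i}(S(Q_i)(u_i))\ge0$ by (L). Using $Q_i$ on the $i$-th component of $P_\sigma$, we obtain
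$$\mathbb E\,\mathcal E_\varepsilon(S,P_\sigma)\ge-\mathbb E\inf_f\mathcal R_{P_\sigma}(f)\ge\frac\kappa m\,\mathbb E\sup_f\sum_i\sigma_if(u_i)-\eta.$$
Let $\eta\to0$ and take the supremum over the $u_i$.

(b) Let $P'$ be the empirical measure of the clean sample together with $(X,Y)$. Then $d_{TV}(P',Q)\le1/m$, so that
$$L^*(Y,S_m(Q)(X))\le L^*(Y,S_m(P')(X))+G_{P'}(X)/m.$$
Given $P'$, the test pair has distribution $P'$. By Theorem 3.2, the expectation of the right-hand side is at most $\mathbb E[\inf_f\mathcal R_{P'}(f)+2C_0\mathrm{Rad}(m,P')/m]$. The first term has mean at most $\inf_f\mathcal R_P(f)$. Moreover, $m$ draws from $P'$ involve at most $m$ of the i.i.d. points, whence $\mathbb E\,\mathrm{Rad}(m,P')\le\mathrm{Rad}(m,P)$. ∎

In the following examples, statements of optimality assume (L), and their constants may depend on $\kappa$.

**Example 3.9 (Localized SVMs with given regions).** Let $k_1,\dots,k_B$ be continuous kernels on $\mathcal X$ with $k_b(x,x)=1$, such as Gaussian RBF kernels, and let $H_b$ be their RKHSs. Let a measurable map $\pi$ from $\mathcal X$ onto $\{1,\dots,B\}$ define the regions $\mathcal X_b$, and put
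$$\mathcal F_\pi:=\{x\mapsto f_{\pi(x)}(x):\|f_b\|_{H_b}\le1\text{ for all }b\}.$$
The Cauchy–Schwarz inequality gives $\mathrm{Rad}(m,\mathcal X)\le\sqrt{Bm}$. Placing $\lfloor m/B\rfloor$ equal points in each region gives $\mathrm{Rad}(m,\mathcal X)\ge\sqrt{Bm}/2$ for $m\ge B$. Hence $\Gamma^*(\alpha)$ is of order $B/\alpha$ for small $\alpha$.

The localized SVM with $\lambda_b=\lambda/P^{\mathcal X}(\mathcal X_b)$ minimizes $\mathcal R_P+\lambda\sum_b\|f_b\|^2_{H_b}$, so its excess risk is at most $\lambda B$. It is an SVM on the disjoint union of the regions. Under the assumptions on loss and regions in Dumpert (2019), its influence function is therefore bounded by $2/\lambda$ (Christmann et al., 2009). So no method has a better trade-off, apart from a constant factor.

**Example 3.10 (Regions learned from inputs and outputs).** Now let $\pi$ range over a countable family $\Pi$, and let $\mathcal F:=\bigcup_{\pi\in\Pi}\mathcal F_\pi$. Suppose that, on every finite sample and for $0<\delta\le1$, the family $\Pi$ has a $\delta$-net in normalized Hamming distance with at most $(3/\delta)^v$ elements. For axis-parallel trees with $B$ leaves in $\mathbb R^d$, rounding the cuts to sample quantiles gives $v=O(B\log(2Bd))$. We claim that
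$$\mathrm{Rad}(m,\mathcal X)\le C\sqrt{(B+v)m}.$$

Fix $u_1,\dots,u_m$, and for $I\subset I_0:=\{1,\dots,m\}$ put
$$Z(\pi,I):=\sum_{b=1}^B\Big\|\sum_{i\in I:\,\pi(u_i)=b}\sigma_ik_b(\cdot,u_i)\Big\|_{H_b}.$$
We have to bound $\mathbb E\max_\pi Z(\pi,I_0)$. The variable $Z(\pi,I)$ has mean at most $\sqrt{B|I|}$. By bounded differences it is sub-Gaussian around its mean with variance proxy $|I|$. If $\pi$ and $\pi'$ disagree exactly on $I$, then $Z(\pi,I_0)\le Z(\pi',I_0)+Z(\pi,I)+Z(\pi',I)$. Chaining along the $4^{-l}$-nets gives the bound $C\sum_{l\ge0}2^{-l}\sqrt m\,(\sqrt B+\sqrt{v(l+1)})$, which proves the claim.

Thus one can compete with the best regionalization in $\Pi$ with excess risk $\alpha$ and mean gross-error sensitivity $C(B+v)/\alpha$. This includes the effect of the contamination on the choice of the regions.

**Example 3.11 (Metric spaces).** Let $\mathcal F$ consist of the 1-Lipschitz functions $\mathcal X\to[-1,1]$. If $U\subset\mathcal X$ is isometric to $[0,1]^d$, then $\mathrm{Rad}(m,U)/m$ has the order of the worst-case empirical matching rate on the cube (Dudley, 1969; Ajtai, Komlós, & Tusnády, 1984; Bobkov & Ledoux, 2021). For small $\varepsilon$, the minimax excess risk in Theorem 3.8(a) therefore has the exact order
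$$\sqrt\varepsilon\quad(d=1),\qquad\sqrt{\varepsilon\log(1/\varepsilon)}\quad(d=2),\qquad\varepsilon^{1/d}\quad(d\ge3).$$
One operator attains all these rates without knowing $U$ or $d$.

The bounds remain useful if $\mathcal X$ is not totally bounded. Given $P$ and $\eta>0$, choose $l$ balls of radius $\eta$ that together have probability at least $1-\eta^2$. Their union has complexity at most $\eta m+\sqrt{lm}$, and any set of $l'$ points has complexity at most $\sqrt{l'm}$. Hence $\mathrm{Rad}(m,P)\le2\eta m+\sqrt{lm}$, and $\mathrm{Rad}(m,P)/m\to0$ for every $P$.

**Example 3.12 (Classification).** Let $\mathcal F$ be $\{-1,1\}$-valued with VC dimension $d\ge1$, so that $\mathrm{Rad}(m,\mathcal X)\le C\sqrt{dm}$. Use the hinge loss, and predict the label $1$ with probability $(1+S_m(Q)(x))/2$. The probability of an error is half the hinge loss. Theorem 3.8(b) gives an excess error of at most $C\sqrt{d(\varepsilon+1/n_0)}$. This is the rate of Chornomaz et al. (2025) without its logarithmic factors. Unlike their learner, ours need not select a member of $\mathcal F$.

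## 4 Summary

The Rademacher complexity determines, up to constants and for every bounded class, both the trade-off between excess risk and mean gross-error sensitivity and the price of a contamination aimed at the point of prediction. A single local method attains both, without assumptions on the distribution. Localized SVMs with given regions and suitably scaled regularization parameters are optimal, and learning the regions adds at most the dimension of the family of regionalizations.

Three limitations remain. The upper bound averages over the point of prediction, and we have not shown that it holds in sup-norm. The lower bounds need (L), which excludes the logistic loss for classification. Finally, step (S2) searches over exponentially many subsets, so we make no claim of computational efficiency.
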